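# A Short Proof of the Strong Regret Bound for Online Dynamic Channel Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensing several channels before transmitting can be much better than staying on the channel with the best mean, but good sensing policies depend on the channel statistics. Liu and Liu proposed an algorithm, Online_MC, that learns such a policy, and gave a sub-linear bound on its strong regret. We give a short proof of this bound for the same algorithm. We bound the value that each action gives up, instead of the probability that it is wrong. The proof needs no smoothness or separation condition and gives an explicit exploration constant. Like the original, it rests on the premise that the offline rule being tracked is optimal. We show that the bound is false if this premise is dropped, and describe what then remains true.

## 1 Introduction

A transmitter with access to several channels must decide which ones to sense, when to stop, and where to transmit. For known statistics, Chang and Liu [2] gave a threshold rule, called Offline_MC below. For unknown statistics, Liu and Liu [1] combined forced exploration with a relaxed empirical version of this rule. Their main theorem bounds the *strong regret* of the resulting algorithm, Online_MC, which is its loss against the best dynamic policy.

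The proof in [1] follows the algorithm step by step. It derives separate confidence bounds for the channel indices, the sorting scores, the value function, two further thresholds and several sign tests. A Hölder condition then converts threshold errors into probabilities of wrong decisions. This takes ten lemmas and several separation conditions.

Our observation is that the thresholds need not be located accurately, because a threshold is hard to locate only where the competing actions are worth nearly the same. We control a single random quantity, the $L^1$ error of the empirical distribution functions. When it is small, a deterministic argument shows that every online action is nearly optimal in every state.

The offline problem is also known as Pandora's box with nonobligatory inspection [3, 4]. General results on learning such problems include sample complexity bounds [5] and $\tilde O(\sqrt T)$ regret bounds for optimistic algorithms [6, 7, 8]. The latter rates are better, but these results concern other algorithms. We know of no analysis of Online_MC besides [1].

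The closest arguments to ours are the stability bounds for the classical Pandora problem in [9, 10]. In particular, [9] also integrates a Lipschitz value against an error in the distribution function. Our Lemma 2 is a form of the simulation lemma [11], and a pointwise version of it appears in [1]. Summing gaps along a trajectory is the performance difference lemma [12]. Our contribution is to show, in Lemmas 3–5, that these standard tools handle the relaxed threshold rule itself.

One premise must be made explicit. The paper [1] treats Offline_MC as the optimal policy, and we state this as (H) in Section 5.1. It always holds for two channels. For three channels it can fail, and Online_MC can then have linear regret. We do not treat the companion multiuser bound, which [1] states without proof.

Sections 2–4 recall the model and the two algorithms. Section 5 and Appendix A contain the whole proof. Section 6 examines the premise, and Section 7 concludes.

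## 2 Problem formulation

The channels are $\mathcal O=\{1,\dots,N\}$. In each stage, channel $j$ has a reward $X_j\in[0,B]$ with distribution function $F_j$ and mean $\mu_j>0$. Rewards are independent across channels and IID across stages. Sensing channel $j$ reveals $X_j$ and costs $c_j\ge0$.

Within a stage the state is $(x,S)$, where $x$ is the best reward seen and $S$ is the set of unsensed channels. The initial state is $(0,\mathcal O)$. The user may transmit on the best sensed channel (*recall*), transmit on some $j\in S$ (*guess*), or *sense* some $j\in S$. Recall before any sensing uses an arbitrary channel, which pays at least $x=0$. Writing $\vee$ for maximum, the action values are

$$Q(x,S;\text{recall})=x,\qquad Q(x,S;\text{guess }j)=\mu_j,$$

$$Q(x,S;\text{sense }j)=-c_j+E\,V(x\vee X_j,\,S-j),$$

where $V(x,S)=\max_A Q(x,S;A)$. The strong regret is

$$R_{II}(T)=T\,V(0,\mathcal O)-E[\text{rewards minus sensing costs in stages }1,\dots,T].$$

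Call $V(x,S)-Q(x,S;A)$ the *gap* of action $A$. Since $Q$ is the expected immediate reward plus the expected value of the next state, gaps telescope. Thus, for any policy in one stage,

$$V(0,\mathcal O)-E[\text{net reward}]\le E[\text{sum of the gaps of its actions}].\tag{1}$$

The sum has at most $N+1$ terms.

## 3 The offline solution revisited

**STEP 1: Parameters.** Compute

$$a_j=\min\{u\ge\mu_j:E(X_j-u)^+\le c_j\},\qquad b_j=\max\{u\le\mu_j:E(u-X_j)^+\le c_j\}.$$

Since $E(X_j-\mu_j)^+=E(\mu_j-X_j)^+$, either $a_j=b_j=\mu_j$ or both cost constraints bind:

$$b_j<a_j\ \Longrightarrow\ E(X_j-a_j)^+=E(b_j-X_j)^+=c_j.\tag{2}$$

**STEP 2: Sorting.** Order the channels by non-increasing $a_j$. In [1], ties are broken by a score and then at random. The score is $\mu_j$ if $a_j=b_j$, and $E[X_j\mid X_j\ge a_j]-c_j/P(X_j\ge a_j)$ otherwise. By (2) it equals $a_j$ whenever it is defined, so every non-increasing order can occur.

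**STEP 3: Decision.** Given a nonempty $S$, call its first two channels 1 and 2, and put

$$v=V(0,S),\qquad h(x)=Q(x,S;\text{sense }1),$$

$$g_i(x)=Q(x,\{1,2\};\text{sense }i),\qquad m=\mu_1\vee g_2(0).$$

The first applicable row below gives the *case* of $S$ and its *default action*. A singleton belongs to Case 1.

| Case | Test | Default action |
|---|---|---|
| 1 | $b_1\ge a_2$ | guess 1 |
| 2 | $b_2\ge b_1$ or $g_1(0)\ge m$ | sense 1 |
| 3 | otherwise | guess 1 if $\mu_1\ge g_2(0)$, else sense 2 |

Let $d\ge0$ be any solution of $h(d)=v$. In Case 3, let $b_0>0$ be the unique solution of $g_1(b_0)=m$. These exist because $h$ and $g_1$ are continuous, convex, non-decreasing and unbounded (see Lemma 2). In state $(x,S)$, Offline_MC acts as follows.

1. If $x\ge\max_{j\in S}a_j$, or $S$ is empty, recall.
2. Otherwise, if $x>d$, or if $S$ is in Case 3 and $x\ge b_0$, sense 1.
3. Otherwise take the default action.

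In particular, it takes the default action at $x=0$.

## 4 The online algorithm

Fix $L>0$ and $0<z<1$. At stage $t$ put $D(t)=Lt^z\log t$ and $\delta=t^{-z/2}$. Online_MC starts with one sample of each channel and keeps every value it senses.

**Exploration.** If some channels have fewer than $D(t)$ samples, it senses them and transmits on the best of them.

**Exploitation.** Otherwise it runs Offline_MC on the empirical distributions $\tilde F_j$, with three relaxations. Tildes mark the quantities it computes.

- *Online.STEP 1.* The definitions of $\tilde a_j$ and $\tilde b_j$ use $c_j+\delta$ in place of $c_j$.
- *Online.STEP 2.* The next channel in the order is chosen among those whose $\tilde a_j$ is within $\delta$ of the largest remaining one. Our proof allows any such choice.
- *Online.STEP 3.* The three tests become $\tilde b_1\ge\tilde a_2-\delta$, $\ \tilde b_2\ge\tilde b_1-\delta$ and $\tilde g_1(0)\ge\tilde m-\delta$.

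## 5 Regret analysis

We write $R_{II}=R_e+R_s$ for the losses in exploration and exploitation stages. The first is bounded by counting and the second by (1).

### 5.1 Assumptions

The premise of [1], that the offline rule solves the dynamic program, reads as follows.

**(H)** For the given channels, Offline_MC takes an optimal action in every state, whichever order STEP 2 returns.

The paper [1] also assumes the Hölder condition $|F_j(x)-F_j(y)|\le\mathcal L|x-y|^\alpha$ with $\alpha>0$. We will not need it for the main theorem. Note that it forces $\alpha\le1$, since $F_j$ is not constant.

As in [1], let $\Delta^*$ be the largest possible difference between the rewards of two channels, plus $\sum_jc_j$. On the same realization, the net rewards of two policies differ by at most $\Delta^*$. So no stage loses more than $\Delta^*$, and we may assume $\Delta^*>0$.

### 5.2 Main result for Online_MC

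Let $s_p(T)=\sum_{t=1}^Tt^{-p}$.

**Theorem 1.** *Assume (H) and let $L\ge6N^2B^2$. There are constants $C_1,C_2>0$ such that, for all $T\ge1$,*

$$R_{II}(T)\le\Delta^*\bigl\{NLT^z\log T+C_1\,s_{z/2}(T)+C_2\,s_2(T)\bigr\}.$$

Theorem 1 of [1] has $s_{\alpha z/2}$ in place of $s_{z/2}$. It follows because $\alpha\le1$.

### 5.3 Bounding exploration regret

Each exploration stage up to time $T$ increases some sample count that lies in $[1,D(T))$. This happens at most $D(T)$ times per channel, so

$$R_e(T)\le\Delta^*NLT^z\log T.\tag{3}$$

### 5.4 Bounding exploitation regret

Put

$$w_j=\int_0^B|\tilde F_j(u)-F_j(u)|\,du,\qquad w=\sum_jw_j.$$

Call an exploitation stage *good* if $w\le\delta/2$, and *bad* otherwise.

The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that the empirical distribution function of $n$ IID samples satisfies $P(\sup|\tilde F-F|>\epsilon)\le2e^{-2n\epsilon^2}$. The decision to sense a channel is independent of its current value, so its successive samples form an initial segment of an IID sequence. In an exploitation stage $t$, the length $n$ of this segment lies between $D(t)$ and $t$. Take $\epsilon=\delta/(2NB)$. A union bound over $j$ and $n$ gives

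$$P(\text{stage }t\text{ is bad})\le2Nt\exp\Bigl(-\frac{L\log t}{2N^2B^2}\Bigr)\le\frac{2N}{t^2}.\tag{4}$$

The remaining steps are deterministic and are proved in Appendix A. First, $w$ controls all values at once.

**Lemma 2.** *$Q$ and $V$ are convex, non-decreasing and 1-Lipschitz in $x$, and non-decreasing in $S$. For any distributions $\tilde F_j$ on $[0,B]$, we have $|\tilde Q-Q|\le w$ and $|\tilde V-V|\le w$ everywhere. Also $|\tilde E\varphi(X_j)-E\varphi(X_j)|\le w_j$ for every 1-Lipschitz $\varphi$.*

Next, the finitely many choices that do not depend on $x$ are eventually correct. No rate is needed here.

**Lemma 3.** *Under (H) there is $\delta_0>0$ such that, in every good stage with $\delta\le\delta_0$, the online order is a possible offline order. With this order, each nonempty $S$ has the same case online and offline, and the online default action is optimal at $(0,S)$.*

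For the choices that do depend on $x$, there are only two values to compete with.

**Lemma 4.** *Under (H), $V(x,S)=h(x)\vee v$ for $0\le x\le a_1$. In Case 3, moreover, $h(b_0)\ge v$.*

**Lemma 5.** *Under (H) there is a constant $K$ such that, in every good stage with $\delta\le\delta_0$, every action of Online_MC has gap at most $K\delta$.*

*Proof of Theorem 1.* Let $t_0=\lceil\delta_0^{-2/z}\rceil$. Whether a stage is good is determined by the past, and its rewards are independent of the past. By (1) and Lemma 5, a good stage $t\ge t_0$ has conditional expected loss at most $(N+1)Kt^{-z/2}$. Charging $\Delta^*$ to every other exploitation stage and using (4),

$$R_s(T)\le(N+1)K\,s_{z/2}(T)+\Delta^*\bigl(t_0+2N s_2(T)\bigr).$$

Add (3), and take $C_1=(N+1)K/\Delta^*$ and $C_2=t_0+2N$. ∎

### 5.5 Discussion on parameter $L$

Our choice of $L$ depends only on $N$ and $B$, whereas the conditions in [1] involve unknown separations between channels. As in [1], the constants $C_1,C_2$ depend on the channels. Equal indices, atoms and zero costs are all allowed. Taking $z=2/3$ gives regret $O(T^{2/3}\log T)$, compared with $O(T^{2/(2+\alpha)}\log T)$ in [1].

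## 6 Discussion

This section is not used in the proof of Theorem 1. Its two propositions are proved in Appendix B.

Offline_MC chooses its default action by looking at only two channels, and simple rules of this kind are known to be suboptimal in general [3, 4]. The positive half of the next statement goes back to [2].

**Proposition 6.** *(H) holds whenever $N\le2$. For $N=3$ there are channels with Lipschitz distribution functions on which Online_MC has $\liminf_T R_{II}(T)/T\ge0.01$, for every $L$ and $z$.*

So no proof can dispense with an optimality premise. Without one, we can still compare Online_MC with the rule it tracks. Let $J^{\rm off}$ be the expected net reward of Offline_MC in one stage. Call an instance *tie-free* if:

- the costs are positive and the $a_j$ are distinct;
- no comparison made in choosing a case or a default action is an equality;
- at no state $(0,S)$ is "sense 1" one of several optimal actions.

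**Proposition 7.** *Consider a tie-free instance satisfying the Hölder condition, with or without (H). Let $L\ge6N^2B^2$, and let both algorithms use the least solution $d\ge0$. Then there are $C_1,C_2>0$ such that, for all $T$, the expected total net reward of Online_MC differs from $TJ^{\rm off}$ by at most*

$$\Delta^*\bigl\{NLT^z\log T+C_1s_{\alpha z/2}(T)+C_2s_2(T)\bigr\}.$$

On such instances, the bound of [1] on $R_{II}$ therefore holds exactly when $J^{\rm off}=V(0,\mathcal O)$.

Finally, a small change to the algorithm removes the premise. Online_MC already solves the empirical dynamic program to find $\tilde d$. If it simply takes an action maximizing $\tilde Q$, Lemma 2 bounds every gap in a good stage by $2w\le\delta$. Then (1), (3) and (4) give the bound of Theorem 1 on every instance, with $C_1=(N+1)/\Delta^*$ and $C_2=2N$.

## 7 Conclusion

The strong regret bound for Online_MC follows from one concentration inequality and elementary properties of the value function. Measuring errors in value also removes the smoothness and separation conditions. The optimality of the tracked rule is a real hypothesis once there are three channels.

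## References

[1] Y. Liu and M. Liu. An online approach to dynamic channel access and transmission scheduling. *MobiHoc*, 2015. arXiv:1504.01050.

[2] N. B. Chang and M. Liu. Optimal channel probing and transmission scheduling for opportunistic spectrum access. *MobiCom*, 2007; *IEEE/ACM Trans. Networking*, 2009.

[3] L. Doval. Whether or not to open Pandora's box. *J. Economic Theory* 175:127–158, 2018.

[4] H. Fu, J. Li and D. Liu. Pandora box problem with nonobligatory inspection: hardness and approximation scheme. arXiv:2207.09545.

[5] C. Guo, Z. Huang, Z. G. Tang and X. Zhang. Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. arXiv:1911.11936.

[6] A. Agarwal, R. Ghuge, V. Nagarajan and Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.

[7] T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.

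[8] Z. Zhuo and V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.

[9] K. Banihashem, X. Chen, M. Hajiaghayi, S. Kim, K. Mahadik, R. Rossi and T. Yu. Pandora with inaccurate priors. arXiv:2502.03574.

[10] A. Heuser and T. Kesselheim. Contextual learning for stochastic optimization. arXiv:2505.16829.

[11] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49:209–232, 2002.

[12] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[13] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18:1269–1283, 1990.

[14] Z. Scully and L. Doval. Local hedging approximately solves Pandora's box problems with nonobligatory inspection. arXiv:2410.19011.

## Appendix A: Proofs for the main result

### Proof of Lemma 2

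The three properties in $x$ hold for $V(x,\emptyset)=x$. They are preserved by substituting $x\vee X_j$, by expectations and by maxima. Monotonicity in $S$ holds because extra channels can be ignored.

For 1-Lipschitz $\varphi$, integration by parts gives

$$|\tilde E\varphi(X_j)-E\varphi(X_j)|=\Bigl|\int_0^B\varphi'\,(F_j-\tilde F_j)\Bigr|\le w_j.$$

We show by induction that the errors of $Q$ and $V$ at $S$ are at most $\sum_{j\in S}w_j$. This is clear for recall and guess. For sense $j$,

$$\tilde Q-Q=\tilde E\bigl[(\tilde V-V)(x\vee X_j,S-j)\bigr]+(\tilde E-E)\,V(x\vee X_j,S-j).$$

The two terms are at most $\sum_{i\in S-j}w_i$ and $w_j$ in absolute value. Taking maxima preserves the bound. ∎

### Proof of Lemma 3

Since $w\le\delta$, Lemma 2 shows that $a_j+w$ and $b_j-w$ satisfy the constraints defining $\tilde a_j$ and $\tilde b_j$, respectively. Hence

$$\tilde a_j\le a_j+w,\qquad \tilde b_j\ge b_j-w.\tag{5}$$

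A fixed $u<a_j$ has $u<\mu_j$ or $E(X_j-u)^+>c_j$. This strict inequality survives a perturbation of size $w+\delta$ when $\delta$ is small, and then $\tilde a_j>u$. So $\tilde a_j\to a_j$ as $\delta\to0$, uniformly over good stages. Symmetrically, $\tilde b_j\to b_j$.

The rule compares finitely many quantities $a_j,b_j,\mu_j,g_i(0),m$, and all their estimates converge. So for small $\delta$, every comparison between unequal true values has the same outcome online. In particular, the online order has non-increasing $a_j$. It remains to check the four possible equalities.

- If $b_1=a_2$, the relaxed test passes by (5), since $2w\le\delta$.
- If $g_1(0)=m$, the relaxed test passes by Lemma 2 for the same reason.
- If $b_2=b_1$ outside Case 1, Offline_MC senses 1 at $(0,\{1,2\})$. By (H), $g_1(0)\ge m$, so the other test for Case 2 passes online.
- If $\mu_1=g_2(0)$ in Case 3, Offline_MC guesses 1 at $(0,S)$. By (H), $v=\mu_1=g_2(0)\le Q(0,S;\text{sense }2)$, so both candidate defaults are optimal.

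Thus the cases agree. Except in the last item, the online default is the offline one, which is optimal at $(0,S)$ by (H). ∎

### Proof of Lemma 4

Clearly $V(x,S)\ge h(x)\vee v$. In Cases 1 and 2, the offline action at $x<a_1$ is worth $h(x)$ or $\mu_1\le v$. Equality follows from (H) and continuity.

In Case 3 we have $b_1<a_2\le a_1$. By (2) and (H),

$$h(a_1)\ge g_1(a_1)\ge-c_1+E(a_1\vee X_1)=a_1=V(a_1,S)\ge m.$$

So $b_0\le a_1$, and sensing 1 is optimal at $a_1$. Put $\theta=\min\{d,b_0\}$. Offline_MC senses 1 on $(\theta,a_1)$, so $V(\cdot,S)=h$ on $[\theta,a_1]$ by continuity. This gives $h(b_0)=V(b_0,S)\ge v$. For $x\le\theta$ it gives $V(x,S)\le h(\theta)\le h(d)=v$. ∎

### Proof of Lemma 5

*Suppose the algorithm recalls.* Then $x\ge\tilde a_j$ for all $j\in S$, so $\tilde\mu_j\le x$ and $-c_j+\tilde E(x\vee X_j)\le x+\delta$. The same holds for every larger $x$, and induction on $|S|$ gives $\tilde V(x,S)\le x+|S|\delta$. The gap is therefore at most $N\delta+w$.

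Otherwise $x<a_1+w$ by (5). Lemma 4 and the Lipschitz property give

$$V(x,S)\le\bigl(h(x)\vee v\bigr)+w.\tag{6}$$

*Suppose $x>\tilde d$.* Then $\tilde h(x)\ge\tilde v$, so $h(x)\ge v-2w$. The algorithm senses 1, and by (6) the gap is at most $3w$.

*Suppose $x\le\tilde d$.* Then $h(x)\le v+2w$, so $V(x,S)\le v+3w$. The default action is worth at least $v$, by Lemma 3 and monotonicity in $x$. Its gap is at most $3w$.

The only other possibility is that $S$ is in Case 3, $\tilde b_0\le x\le\tilde d$, and the algorithm senses 1. Then $\tilde g_1(x)\ge\tilde m$, so $g_1(x)\ge m-2w$. Put $\kappa=b_0/(m-g_1(0))$. If $x<b_0$, convexity gives $g_1(x)\le m-(b_0-x)/\kappa$. Hence $x\ge b_0-2\kappa w$ in any event. By Lemma 4,

$$h(x)\ge h(b_0)-2\kappa w\ge v-2\kappa w,$$

so the gap is at most $(3+2\kappa)w$.

Since $w\le\delta/2$, we may take $K=N+1+\kappa^*$. Here $\kappa^*$ is the largest $\kappa$ over the finitely many pairs in Case 3, or $0$ if there are none. ∎

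## Appendix B: Proofs for the discussion

### Proof of Proposition 6

*At most two channels.* We use the clipped rewards $Y_j=\min\{X_j\vee b_j,a_j\}$, as in [14]. By (2), $EY_j=\mu_j$. Checking the ranges $x\le b_j$, $b_j<x<a_j$ and $x\ge a_j$ gives $V(x,\{j\})=E(x\vee Y_j)$. This is attained by guess, sense and recall, respectively, which proves (H) for singletons.

Let $S=\{1,2\}$, so $h=g_1$. We have $c_i\ge E(X_i-a_i)^+$ and $(y\vee X_i)-(X_i-a_i)^+\le y\vee Y_i$. Hence every action is worth at most $U(x)=E(x\vee Y_1\vee Y_2)$, and recall is optimal for $x\ge a_1$. If $b_1<a_1$ and $x\le a_1$, then (2) gives

$$g_1(x)=E\bigl(x\vee\min\{X_1,a_1\}\vee Y_2\bigr).\tag{7}$$

This is at least $\mu_2$, and equals $U(x)$ when $x\vee b_2\ge b_1$. If instead $b_1=a_1$, then $\mu_2\le\mu_1$. For $x\le b_1$ we have $x\le\mu_1$, and $g_2(x)=g_2(0)$ because $Y_1\ge b_1$. Together these facts give $V(x,S)=g_1(x)\vee m$ for $x<a_1$.

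So in this range sensing 1 is optimal whenever $g_1(x)\ge m$. This covers $x>d$, $x\ge b_0$, and all of Case 2, using (7) at $x=0$ when $b_2\ge b_1$. In Case 3 with $x<b_0$, the default attains $V(x,S)=m$. In Case 1 with $x\le d$, we have $V(x,S)=v\le U(0)=\mu_1$, so guessing 1 is optimal.

*Three channels.* Start with rewards that are zero except as shown.

| $j$ | Nonzero value | Probability | $c_j$ | $a_j$ |
|---|---|---|---|---|
| 1 | 1 | 0.5 | 0.1 | 0.8 |
| 2 | 1 | 0.1 | 0.06 | 0.4 |
| 3 | 0.4 | 0.5 | 0.01 | 0.38 |

Here $V(0,\{j\})=\mu_j$, $V(0.4,\{1\})=0.6$ and $V(0.4,\{2\})=0.4$. It follows that $V(0,\{2,3\})=0.24$ and $V(0,\{1,3\})=0.54$, both attained by sensing 3. So $V(0,\mathcal O)\ge0.54$. The three possible default actions at $(0,\mathcal O)$ are worth less:

- guess 1 is worth $0.5$;
- sense 1 is worth $-0.1+0.5+0.5\cdot0.24=0.52$;
- sense 2 is worth $-0.06+0.1+0.9\cdot0.54=0.526$.

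Now add independent uniform noise on $[0,0.001]$ to each reward. The distribution functions become Lipschitz, and each $a_j$ increases by $0.0005$. By Lemma 2 with $w=0.0015$, all three gaps remain at least $0.011$.

Since $D(t)\to\infty$, the Glivenko–Cantelli theorem gives $\tilde F_j\to F_j$ uniformly along exploitation stages, almost surely. As $E(X_j-u)^+$ is strictly decreasing near $a_j$, also $\tilde a_j\to a_j$. So Online_MC eventually uses the order $1,2,3$ and opens every exploitation stage with one of these three actions. There are only $o(T)$ exploration stages, and their expected loss is non-negative. The claim follows. ∎

### Proof of Proposition 7

Consider a good stage with $\delta$ small. The first two paragraphs of the proof of Lemma 3 do not use (H). As there are no ties, they show that both algorithms have the same order, cases and default actions.

Next we show that the thresholds differ by $O(\delta)$. A monotone convex function has non-zero one-sided slopes where it crosses a level above its infimum. Perturbing the function and the level by $O(\delta)$ therefore moves the crossing by $O(\delta)$. This applies to

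- $g_1(b_0)=m$;
- $E(X_j-u)^+=c_j$ for $u\in\mathbb R$, where $a_j$ is the larger of the root and $\mu_j$;
- $h(d)=v$, when $h(0)<v$.

If $h(0)=v$, then sensing 1 is the only optimal action at $(0,S)$. It remains so for $\tilde Q$, and hence $\tilde d=d=0$.

Run both algorithms on the same realization. Their first actions agree. Afterwards $x$ is one of the $X_j$, so they can part only if some $X_j$ lies within $O(\delta)$ of one of finitely many thresholds. By the Hölder condition this has probability $O(\delta^\alpha)$, and it changes the net reward by at most $\Delta^*$. Summing over stages with (3) and (4), as in the proof of Theorem 1, gives the bound. ∎
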